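# Randomised discrete orthogonal polynomial ensembles and their equilibrium measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Cunden and O'Connell showed that the factorial moments of the Charlier ensemble, and of the Meixner ensemble with geometric weight, become Jacobi polynomials when the number of particles $N$ is randomised. We give randomisations for all Charlier, Meixner and Krawtchouk ensembles, and for all Hahn ensembles with $\alpha,\beta>-1$. Under them the mean of the whole correlation kernel (divided by $N$ in the first three cases) is an exact superposition of discrete sine kernels with equilibrium densities. In the first three cases the randomised factorial moments are explicit multiples of the equilibrium moments, which answers a question of those authors. The Hahn case yields a similar identity, in terms of Jacobi polynomials, for lozenge tilings of a randomised hexagon. From it we deduce a ${}_4F_3$ formula for all factorial moments of the lozenge density in a fixed hexagon.

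## 1. Introduction and definitions

Let $\mu$ be a probability measure with finite moments and support $\mathcal X=\mathbb N=\{0,1,\dots\}$ or $\mathcal X=\{0,\dots,K\}$. The $N$-particle orthogonal polynomial (OP) ensemble with reference measure $\mu$ gives a point of $\mathcal X^N$ probability proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_i\mu(x_i).$$
Let $p_l$ be the orthonormal polynomials of $\mu$ with $p_l(0)>0$, and put $\psi_l=p_l\sqrt\mu$. The particles form a determinantal process with kernel
$$\mathcal K_N(x,x')=\sum_{l=0}^{N-1}\psi_l(x)\psi_l(x').$$
Writing $x^{\underline k}=x(x-1)\cdots(x-k+1)$, the normalised one-point function and its factorial moments are
$$\rho_N(x)=\frac{\mathcal K_N(x,x)}N,\qquad M(k,N)=\sum_x x^{\underline k}\rho_N(x).$$

For the Gaussian, Laguerre and Jacobi unitary ensembles, three-term recurrences in $k$ govern the moments, or their differences in the Jacobi case [7, 13, 14, 18]. Cunden, Mezzadri, O'Connell and Simm [7] identified the solutions with hypergeometric orthogonal polynomials.

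In the discrete setting, Ledoux [19] wrote $M(k,N)$ as a double sum for the Charlier and Meixner ensembles. Cohen, Cunden and O'Connell [5] then found that randomising $N$ produces Jacobi polynomials in two cases: the Charlier ensemble, and the Meixner ensemble with $\gamma=1$. Their Charlier moments are exactly those of an equilibrium measure. For $\gamma=1$ they obtained such a match after reweighting and taking a limit. Their final remark leaves open whether a suitable randomisation, or a hypergeometric form of the equilibrium moments, exists for the general Meixner and Krawtchouk ensembles. The later work that we know of [4, 10] treats $q$-analogues of the continuous ensembles.

We answer that question, and show that the moment identities come from an identity for the kernel itself. The paper is arranged as follows. Section 2 fixes notation and recalls the result of [5].

The main results are in Section 3. For the Charlier, Meixner and Krawtchouk ensembles we draw $N-1$ from the exponential family of $\mu$. Then $\mathbb E[\mathcal K_N/N]$ is an explicit superposition of discrete sine kernels (Theorem 2). For the Hahn ensemble with $\alpha,\beta>-1$, which is not treated in [5], a deformed binomial law does the same for $\mathbb E\,\mathcal K_N$ (Theorem 3). No limit is taken in either identity.

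Section 4 draws the consequences for moments. Theorem 4 contains both randomised formulae of [5] and extends them to every Meixner and Krawtchouk ensemble. In the Hahn case our closed moment formulae concern a whole lozenge tiling of a hexagon, whose slices are Hahn ensembles, rather than one slice (Theorem 5). We then remove the randomisation. For a fixed hexagon this extends to all orders Fischer's evaluation [9] of the second moments, which solved a problem of Propp.

Section 5 identifies the densities in these formulae as the equilibrium densities.

Our tools are the coherent states of Perelomov [21] and of Barut and Girardello [3]. The proof of Theorem 2 uses Daubechies' observation [8] that integrating coherent states over a disc gives a diagonal operator; see [1] for its use with planar determinantal processes. The proof of Theorem 3 uses the known role of Hahn polynomials as Clebsch–Gordan coefficients of $\mathfrak{su}(1,1)$, as in [17]. No representation theory is assumed below.

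## 2. The Charlier, Meixner, Krawtchouk and Hahn ensembles

We write $(a)_k$ for the rising factorial and use the notation of [16] for ${}_pF_q$, the Jacobi polynomials $P_k^{(\alpha,\beta)}$ and the Legendre polynomials $P_k$. A series with an upper parameter $-k$ is truncated at index $k$.

The first three ensembles can be described by one parameter $\varepsilon$. Put
$$\kappa_k=\prod_{j=0}^{k-1}(1+j\varepsilon),\qquad \mathsf e(z)=\sum_{k\ge0}\kappa_k\frac{z^k}{k!}=(1-\varepsilon z)^{-1/\varepsilon},$$
with $\mathsf e(z)=e^z$ when $\varepsilon=0$. For $m$ in the interval $I=\{m>0:1+\varepsilon m>0\}$, let
$$s_m=\sqrt{\frac m{1+\varepsilon m}},\qquad \mu_m(x)=\frac{\kappa_x\,s_m^{2x}}{x!\,\mathsf e(s_m^2)}.$$
The reference measure is $\mu=\mu_\theta$, with $\theta\in I$.

(a) *Charlier.* Here $\varepsilon=0$, and $\mu_\theta$ is Poisson with mean $\theta$.

(b) *Meixner.* Here $\varepsilon=1/\gamma>0$, and $\mu_\theta(x)=(\gamma)_xq^x(1-q)^\gamma/x!$ with $\theta=\gamma q/(1-q)$.

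(c) *Krawtchouk.* Here $\varepsilon=-1/K$ for an integer $K\ge1$, and $\mu_\theta$ is binomial with $K$ trials and success probability $p=\theta/K$.

In each case
$$\sum_x\mu_m(x)z^x=\mathsf e(m(z-1)),\qquad \sum_x x^{\underline k}\mu_m(x)=\kappa_km^k.\tag{1}$$
With $s=s_\theta$, the generating functions [16, (9.10.11), (9.11.11), (9.14.11)] all read
$$\sum_{l\in\mathcal X}\sqrt{\frac{\kappa_l}{l!}}\,p_l(x)z^l=\mathsf e(sz)\left(\frac{1-z/s}{1-\varepsilon sz}\right)^x,\qquad \varepsilon|z|^2<1,\quad \varepsilon sz\ne1.\tag{2}$$

(d) *Hahn.* For $\alpha,\beta>-1$, the reference measure on $\{0,\dots,K\}$ is
$$\mu(x)\propto\frac{(\alpha+1)_x(\beta+1)_{K-x}}{x!\,(K-x)!}.$$
Put $\sigma=\alpha+\beta$, $B(x)=(x+\alpha+1)(K-x)$ and $D(x)=x(K-x+\beta+1)$. Then $\mu(x)B(x)=\mu(x+1)D(x+1)$, and by [16, (9.5.5)]
$$B(x)\big(p_l(x)-p_l(x+1)\big)+D(x)\big(p_l(x)-p_l(x-1)\big)=l(l+\sigma+1)p_l(x).\tag{3}$$

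The result that we extend is the following.

**Theorem 1** (Cohen, Cunden and O'Connell [5]). *For the Charlier ensemble with $N-1$ Poisson of mean $t\theta$,*
$$\mathbb E\,M(k,N)=\theta^k\,{}_2F_1(-k,-k;2;t).$$
*For the Meixner ensemble with $\gamma=1$ and $\mathbb P(N=n)=n(tq)^{n-1}(1-tq)^2$, where $0<tq<1$,*
$$\mathbb E\,M(k,N)=k!\left(\frac q{(1-q)(1-tq)}\right)^k{}_2F_1(-k,-k;1;t).$$

## 3. Randomised correlation kernels

The discrete sine kernel of density $\varrho\in[0,1]$ is
$$\mathsf S(\varrho,j)=\int_{-\pi\varrho}^{\pi\varrho}e^{ij\phi}\frac{d\phi}{2\pi}=\frac{\sin\pi\varrho j}{\pi j},\qquad \mathsf S(\varrho,0)=\varrho.$$
Angles range over $(-\pi,\pi)$. We extend $\arccos$ by $0$ on $(1,\infty)$ and by $\pi$ on $(-\infty,-1)$.

### 3.1. Charlier, Meixner and Krawtchouk ensembles

For $u,y,\tau\in I$, define
$$Y_\theta(u,\phi)=\Big|\sqrt{\theta(1+\varepsilon u)}-e^{i\phi}\sqrt{u(1+\varepsilon\theta)}\Big|^2,$$
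$$\varrho_{\theta,\tau}(y)=\frac1\pi\arccos\frac{\theta+y+2\varepsilon\theta y-\tau}{2\sqrt{\theta(1+\varepsilon\theta)\,y(1+\varepsilon y)}}.$$
Thus $Y_\theta(y,\phi)<\tau$ if and only if $|\phi|<\pi\varrho_{\theta,\tau}(y)$. Let $\nu_{\theta,\tau}$ be the law of $Y_\theta(\tau U,\Phi)$, where $U$ and $\Phi$ are independent and uniform on $(0,1)$ and $(-\pi,\pi)$. It is a dilation of an equilibrium measure (Section 5.1).

**Theorem 2.** *In cases (a)–(c), let $\theta,\tau\in I$ and let $N-1$ have law $\mu_\tau$. Then, for all $x,x'\in\mathcal X$,*
$$\mathbb E\,\frac{\mathcal K_N(x,x')}N=\frac1\tau\int_I\sqrt{\mu_y(x)\mu_y(x')}\;\mathsf S\big(\varrho_{\theta,\tau}(y),x-x'\big)\,dy.\tag{4}$$
*Moreover $\nu_{\theta,\tau}$ has density $\varrho_{\theta,\tau}/\tau$, so that*
$$\mathbb E\,\rho_N(x)=\int\mu_y(x)\,d\nu_{\theta,\tau}(y).\tag{5}$$

*Proof.* By (1), for $0<z<1$,
$$\mathbb E\,\frac1N\sum_{l<N}z^l=\frac1{1-z}\int_z^1\mathbb E\,v^{N-1}\,dv=\frac1\tau\int_0^\tau\mathsf e(u(z-1))\,du.$$
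Comparing coefficients gives
$$\mathbb E\,\frac{\mathbf 1_{N>l}}N=\frac1\tau\int_0^\tau\mu_u(l)\,du.\tag{6}$$

Use coordinates $z=s_ue^{i\phi}$ on $\mathbb D=\{z\in\mathbb C:\varepsilon|z|^2<1\}$, so that $u=u(z)=|z|^2/(1-\varepsilon|z|^2)$. Put
$$\chi_z(x)=\sqrt{\mu_u(x)}\,e^{ix\phi}=\sqrt{\frac{\kappa_x}{x!\,\mathsf e(|z|^2)}}\,z^x,\qquad dA=du\,\frac{d\phi}{2\pi}=\frac{d^2z}{\pi(1-\varepsilon|z|^2)^2}.$$
The Möbius map $g(z)=(s-z)/(1-\varepsilon sz)$ is an involution, and
$$\frac{1-\varepsilon|g(z)|^2}{1-\varepsilon|z|^2}=\frac{1-\varepsilon s^2}{|1-\varepsilon sz|^2}=|g'(z)|.$$
Hence $g$ preserves $\mathbb D$ and $dA$; its pole in case (c) is a null set. The same identity gives
$$u(g(z))=\frac{|s-z|^2}{(1-\varepsilon s^2)(1-\varepsilon|z|^2)}=Y_\theta(u,\phi).\tag{7}$$

Multiplying (2) by $\sqrt{\mu_\theta(x)/\mathsf e(|z|^2)}$, we find
$$\sum_l\chi_z(l)\psi_l(x)=C(z)\chi_{g(z)}(x),$$
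where $C(z)$ does not depend on $x$. The $\psi_l$ are orthonormal, and $\chi_z$ and $\chi_{g(z)}$ are unit vectors, so $|C(z)|=1$. By (6) and Parseval's identity in $\phi$,
$$\tau\,\mathbb E\,\frac{\mathcal K_N(x,x')}N=\int_0^\tau\sum_l\mu_u(l)\psi_l(x)\psi_l(x')\,du=\int_{u(z)<\tau}\chi_{g(z)}(x)\overline{\chi_{g(z)}(x')}\,dA.$$
The sums converge absolutely because $|\psi_l|\le1$.

Now substitute $g(z)=s_ye^{i\phi}$. Since $g$ is an involution, (7) shows that the domain becomes $\{Y_\theta(y,\phi)<\tau\}$. The integrand becomes $\sqrt{\mu_y(x)\mu_y(x')}\,e^{i(x-x')\phi}$, and integration in $\phi$ gives (4). For bounded measurable $f$ the same substitution gives
$$\tau\int f\,d\nu_{\theta,\tau}=\int_{u(z)<\tau}f\big(u(g(z))\big)\,dA=\int_If(y)\varrho_{\theta,\tau}(y)\,dy.$$
This identifies the density, and (5) is the case $x=x'$ of (4). ∎

### 3.2. Hahn ensemble

For $0<t<1$, put $\pi_t(0)=t^{K+1}$ and, for $1\le n\le K+1$,
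$$\pi_t(n)=\frac{(2n+\sigma)(K+1)^{\underline n}}{(K+\sigma+2)_n}\,t^{K+1-n}(1-t)\,{}_2F_1(1-n,1-n-\sigma;2;1-t).\tag{8}$$
Lemma 1 shows that this is a probability distribution. As $\sigma\to\infty$ it tends to the binomial law with parameters $K+1$ and $1-t$.

For $u,v\in(0,1)$, put
$$\Xi(u,v,\phi)=\Big|e^{i\phi}\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big|^2,\qquad \eta_t(u,v)=\frac1\pi\arccos\frac{t-uv-(1-u)(1-v)}{2\sqrt{uv(1-u)(1-v)}}.$$
Then $0\le\Xi\le1$, and $\Xi>t$ if and only if $|\phi|<\pi\eta_t$. Consequently, for integers $r\ge1$,
$$\int_0^1rt^{r-1}\,\mathsf S(\eta_t(u,v),j)\,dt=\int\Xi(u,v,\phi)^re^{ij\phi}\frac{d\phi}{2\pi}.\tag{9}$$
Let $f_x(u,v)$ be the joint density of independent variables with laws $\mathrm{Beta}(x+1,K-x+1)$ and $\mathrm{Beta}(x+\alpha+1,K-x+\beta+1)$.

**Theorem 3.** *Consider the Hahn ensemble with $\alpha,\beta>-1$, and let $N$ have law $\pi_t$, where $0<t<1$ and $\mathcal K_0=0$. Then, for $0\le x,x'\le K$,*
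$$\mathbb E\,\mathcal K_N(x,x')=\int_0^1\!\!\int_0^1\sqrt{f_x(u,v)f_{x'}(u,v)}\;\mathsf S\big(\eta_t(u,v),x-x'\big)\,du\,dv.\tag{10}$$

We will compare the moments in $t$ of the two sides, using two lemmas. For integers $r\ge1$ and $0\le l\le K+1$, write
$$\Lambda_l(r)=(K+1-l)_r(K+l+\sigma+2)_r,\qquad \lambda_l(r)=\frac{\Lambda_l(r)}{(K+2)_r(K+\sigma+2)_r}.$$

**Lemma 1.** *For $\sigma>-2$, $\pi_t$ is a probability distribution on $\{0,\dots,K+1\}$. If $N$ has this law, then*
$$\int_0^1rt^{r-1}\,\mathbb P(N>l)\,dt=\lambda_l(r).\tag{11}$$
*Moreover, with $\varphi_i(n)=(K+1-n)^{\underline i}\,(K+1+n+\sigma)^{\underline i}$,*
$$\mathbb E\,\varphi_i(N)=\varphi_i(0)\,t^i,\qquad i\in\mathbb N.\tag{12}$$

*Proof.* By Euler's transformation, the ${}_2F_1$ in (8) equals $t^{2n+\sigma}{}_2F_1(n+1,n+1+\sigma;2;1-t)$. Hence $\pi_t(n)>0$.

For $n\ge1$ and $a=K+1-n+r$, termwise integration and the Chu–Vandermonde sum give
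$$\int_0^1t^{a-1}(1-t)\,{}_2F_1(1-n,1-n-\sigma;2;1-t)\,dt=\frac{{}_2F_1(1-n,1-n-\sigma;a+2;1)}{a(a+1)}=\frac{(K+\sigma+2+r)_{n-1}}{(K+1+r)^{\underline{n+1}}}.$$
On the other hand,
$$\lambda_l=\frac{(K+1)^{\underline{l+1}}\,(K+\sigma+2+r)_l}{(K+1+r)^{\underline{l+1}}\,(K+\sigma+2)_l},\qquad \lambda_{n-1}-\lambda_n=\frac{r(2n+\sigma)(K+1)^{\underline n}\,(K+\sigma+2+r)_{n-1}}{(K+1+r)^{\underline{n+1}}\,(K+\sigma+2)_n}.$$
Therefore
$$\int_0^1rt^{r-1}\pi_t(n)\,dt=\lambda_{n-1}-\lambda_n,\qquad n\ge1.$$
Since $\lambda_{K+1}=0$, summing over $n>l$ gives (11).

Next put $w_n=\lambda_n\,(K-n)^{\underline i}(K+1+n+\sigma)^{\underline i}$. For fixed $n\ge1$, let $p=K+1-n$ and $m=K+1+n+\sigma$. Up to one common factor, the numbers $\lambda_{n-1},\lambda_n,w_{n-1},w_n$ equal
$$(p+r)m,\qquad p(m+r),\qquad (p+r)(m-i)\varphi_i(n),\qquad (p-i)(m+r)\varphi_i(n).$$
It follows that $(\lambda_{n-1}-\lambda_n)\varphi_i(n)=\frac r{r+i}(w_{n-1}-w_n)$. The sum over $n$ telescopes, with $w_{K+1}=0$ and $w_0=\varphi_i(0)(K+1-i)/(K+1+r)$. Thus
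$$\int_0^1rt^{r-1}\sum_n\pi_t(n)\varphi_i(n)\,dt=\frac{r\varphi_i(0)}{K+1+r}+\frac{rw_0}{r+i}=\frac{r\varphi_i(0)}{r+i}.$$
These are the moments of $\varphi_i(0)t^i$, which proves (12). The case $i=0$ shows that $\pi_t$ has mass one. ∎

Let $G_x(y_1,y_2,y_3,y_4)$ be the joint density of four independent standard gamma variables with shapes $x+1$, $x+\alpha+1$, $K-x+1$ and $K-x+\beta+1$.

**Lemma 2.** *For integers $r\ge1$ and $0\le x,x'\le K$,*
$$\iint\sqrt{G_x(y)G_{x'}(y)}\,\Big|e^{i\phi}\sqrt{y_1y_2}+\sqrt{y_3y_4}\Big|^{2r}e^{i(x-x')\phi}\,\frac{d\phi}{2\pi}\,dy=\sum_{l=0}^K\Lambda_l(r)\psi_l(x)\psi_l(x').\tag{13}$$

*Proof.* Take independent gamma variables $\Gamma_1,\dots,\Gamma_4$ with shapes $1,\alpha+1,1,\beta+1$, and independent uniform angles $\Phi_1,\Phi_2$. Put
$$Z=\big(e^{i\Phi_1}\sqrt{\Gamma_1\Gamma_2},\;e^{i\Phi_2}\sqrt{\Gamma_3\Gamma_4}\big),$$
and give $\mathbb C[z_1,z_2]$ the inner product $\langle f,h\rangle=\mathbb E f(Z)\overline{h(Z)}$. The monomials
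$$e_{j,k}=\frac{z_1^jz_2^k}{\sqrt{j!\,(\alpha+1)_j\,k!\,(\beta+1)_k}}$$
form an orthonormal basis. Multiplying the density of $\Gamma$ by $|e_{x,K-x}(Z)|^2$ gives $G_x$. Hence the left side of (13) is $\langle E^re_{x,K-x},E^re_{x',K-x'}\rangle$, where $E$ is multiplication by $z_1+z_2$:
$$Ee_{j,k}=\sqrt{(j+1)(j+\alpha+1)}\,e_{j+1,k}+\sqrt{(k+1)(k+\beta+1)}\,e_{j,k+1}.$$
Here $E$ and its adjoint act between the finite-dimensional spaces of homogeneous polynomials. The formula shows that $E^*E-EE^*=2n+\sigma+2$ in degree $n$.

In degree $K$, the matrix of $E^*E$ in the basis $e_{x,K-x}$ is tridiagonal. Its off-diagonal entries are $\sqrt{B(x)D(x+1)}$, and its diagonal entries are
$$(x+1)(x+\alpha+1)+(K-x+1)(K-x+\beta+1)=(K+1)(K+\sigma+2)-B(x)-D(x).$$
By (3), the vectors $v_l=\sum_x\psi_l(x)e_{x,K-x}$ form an orthonormal eigenbasis, with eigenvalues
$$(K+1)(K+\sigma+2)-l(l+\sigma+1)=(K+1-l)(K+l+\sigma+2).$$
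If $v$ has degree $n$ and $E^*Ev=\lambda v$, the commutation relation gives $E^*E(Ev)=(\lambda+2n+\sigma+4)Ev$. By induction, $E^jv_l$ has eigenvalue $(K+j+1-l)(K+j+l+\sigma+2)$. Therefore $(E^*)^rE^rv_l=\Lambda_l(r)v_l$, which is (13). ∎

*Proof of Theorem 3.* In (13) use the variables $y_1+y_3$, $y_2+y_4$, $u=y_1/(y_1+y_3)$ and $v=y_2/(y_2+y_4)$. Under $G_x$ they are independent. The pair $(u,v)$ has density $f_x$, and the two sums have gamma laws whose shapes $K+2$ and $K+\sigma+2$ do not depend on $x$. Also
$$\Big|e^{i\phi}\sqrt{y_1y_2}+\sqrt{y_3y_4}\Big|^2=(y_1+y_3)(y_2+y_4)\,\Xi(u,v,\phi).$$
Integrating out the sums, we obtain
$$\iiint\sqrt{f_xf_{x'}}\;\Xi^re^{i(x-x')\phi}\,\frac{d\phi}{2\pi}\,du\,dv=\sum_l\lambda_l(r)\psi_l(x)\psi_l(x').$$
By (9) and (11), the two sides of (10) have the same integral against $t^{r-1}$ for every $r\ge1$. Both are bounded and continuous on $(0,1)$, so they are equal. ∎

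*Remark 1.* Theorems 2 and 3 concern the mean kernel. A mixture over $N$ need not be determinantal, and we make no claim about its higher correlation functions.

## 4. Randomised factorial moments

### 4.1. Charlier, Meixner and Krawtchouk moments

Let $M(k;\tau)=\mathbb E\,M(k,N)$, where $N-1$ has law $\mu_\tau$, and let $m_k=\int y^k\,d\nu_{\theta,\tau}(y)$. We use the abbreviations
$$\zeta=\theta+\tau+2\varepsilon\theta\tau,\qquad \delta=\tau-\theta,\qquad w=1+2\varepsilon\tau,\qquad w_0=1+2\varepsilon\theta,$$
which satisfy
$$ww_0=1+2\varepsilon\zeta,\qquad w-w_0=2\varepsilon\delta.\tag{14}$$
Finally, let $\ell_k=\ell_k(\tau)$ be the polynomial $\delta^kP_k(\zeta/\delta)$.

**Theorem 4.** *In cases (a)–(c), for all $\theta,\tau\in I$ and $k\in\mathbb N$,*
$$M(k;\tau)=\kappa_km_k,\tag{15}$$
*where*
$$m_k=\frac1\tau\int_0^\tau\ell_k(u)\,du=\theta^k\sum_{i+j\le k}\frac{(-k)_{i+j}(1)_{i+j}(-k)_i}{(2)_{i+j}(1)_i\,i!\,j!}\left(\frac{\tau(1+\varepsilon\theta)}\theta\right)^i(-\varepsilon\tau)^j.\tag{16}$$
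*For $k\ge1$, the combination $d_k=km_{k-1}+\varepsilon(k+1)m_k$ is given by two Legendre polynomials:*
$$2\tau d_k=w\,\ell_k+\delta\,\ell_{k-1}.\tag{17}$$

*Proof.* Identity (15) follows from (5) and (1). For small $z$,
$$\int\frac1{1-zY_\theta(\tau,\phi)}\frac{d\phi}{2\pi}=(1-2\zeta z+\delta^2z^2)^{-1/2}=:L(z),$$
and $L(z)=\sum_k\ell_kz^k$ by the Legendre generating function. Together with Parseval's identity this gives
$$\ell_k(\tau)=\int Y_\theta(\tau,\phi)^k\frac{d\phi}{2\pi}=\sum_{i=0}^k\binom ki^2\big(\tau(1+\varepsilon\theta)\big)^i\big(\theta(1+\varepsilon\tau)\big)^{k-i}.\tag{18}$$
The first equality in (16) follows. The second follows on expanding $(1+\varepsilon\tau)^{k-i}$ and integrating.

Differentiating and using (14),
$$\partial_\tau\big[(w+\delta z)L\big]=\big[(2\varepsilon+z)L^{-2}+z(w+\delta z)(w_0-\delta z)\big]L^3=2(z+\varepsilon)(1-\zeta z)L^3.$$
The right side is $2(z+\varepsilon)\,\partial_z(zL)$. Since $(w+\delta z)L=1$ at $\tau=0$, integration in $\tau$ yields
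$$H(z):=\sum_{k\ge0}(k+1)m_kz^k=\frac{(w+\delta z)L(z)-1}{2\tau(z+\varepsilon)}.\tag{19}$$
Comparing coefficients gives (17). ∎

For example,
$$M(1;\tau)=\theta+\frac\tau2(1+2\varepsilon\theta),$$
$$M(2;\tau)=(1+\varepsilon)\Big(\theta^2+\theta\tau(2+3\varepsilon\theta)+\frac{\tau^2}3(1+6\varepsilon\theta+6\varepsilon^2\theta^2)\Big).$$

*Remark 2.* The double sum in (16) is a terminating Kampé de Fériet series. At $\varepsilon=0$ it is the first formula of Theorem 1. At $\varepsilon=1$, with $tq=\tau/(1+\tau)$, we have $\partial_\tau(\tau\mu_\tau(n-1))=n(tq)^{n-1}(1-tq)^2$. The second formula of Theorem 1 is therefore the case $\varepsilon=1$ of the identity $\partial_\tau(\tau M(k;\tau))=\kappa_k\ell_k(\tau)$.

**Corollary 1.** *In cases (a)–(c), put $\omega_k=kw+(k+1)w_0$. For $k\ge2$,*
$$(k+1)\omega_{k-1}d_{k+1}=\big[(2k+1)\zeta\omega_{k-1}-\delta\big]d_k-(k-1)\delta^2\omega_kd_{k-1}.\tag{20}$$

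*Proof.* The Legendre recurrence reads $(k+1)\ell_{k+1}=(2k+1)\zeta\ell_k-k\delta^2\ell_{k-1}$. With (17) it gives
$$2\tau(k+1)d_{k+1}=\big((2k+1)w\zeta+(k+1)\delta\big)\ell_k-kw\delta^2\ell_{k-1},\tag{21}$$
$$2\tau(k-1)\delta\,d_{k-1}=-k\ell_k+\big((k-1)w\delta+(2k-1)\zeta\big)\ell_{k-1}.$$
Substitute these into (20), and note that $k\omega_k-(k+1)\omega_{k-1}=w$ and $k\omega_{k-1}-(k-1)\omega_k=w_0$. The coefficients of $\ell_k$ agree by the first relation. Those of $\ell_{k-1}$ differ by a multiple of $\zeta(w_0-w)+\delta(ww_0-1)$, which vanishes by (14). ∎

For $\varepsilon=0$, (20) is the Charlier recurrence of [5]. Otherwise it involves four consecutive moments. In the Meixner case with $\tau\ne\theta$, this number cannot be reduced.

**Corollary 2.** *If $\varepsilon>0$ and $\tau\ne\theta$, then $M(k;\tau)$ satisfies no nonzero homogeneous linear recurrence of order at most two with coefficients polynomial in $k$.*

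*Proof.* Identify sequences that agree for large $k$, so that they form a vector space over $\mathbb C(k)$. Write $\mathsf D=z\,d/dz$.

First, $\ell_k$ and $\ell_{k-1}$ are linearly independent. Otherwise $F_1(\mathsf D)L+F_2(\mathsf D)(zL)$ would be a polynomial for some polynomials $F_1,F_2$, not both zero. Let $n$ be their maximal degree, and $a_1,a_2$ their coefficients of degree $n$. Since $\zeta>|\delta|>0$, $L$ has two distinct nonzero branch points $z_\pm$. The coefficient of $(z-z_\pm)^{-n-1/2}$ is a nonzero multiple of $a_1+a_2z_\pm$, and cannot vanish at both points.

Now suppose that a recurrence exists. Since $\kappa_{k+1}/\kappa_k=1+k\varepsilon$, the shifts of $m_k$ span a space of dimension at most two. This space contains $\ell_k$ and $\ell_{k-1}$, because the system (17), (21) has determinant $-\delta\tau(w+1)\omega_k\ne0$. Hence
$$F_0(\mathsf D)H=F_1(\mathsf D)L+F_2(\mathsf D)(zL)+\text{a polynomial},$$
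for some polynomials $F_i$ with $F_0\ne0$.

At $z=-\varepsilon$ we have $w+\delta z=1+\varepsilon\theta+\varepsilon\tau$ and $L^{-2}=(1+\varepsilon\theta+\varepsilon\tau)^2$. Continue analytically to this point on the branch where $L$ is negative there. The right side is regular, but $H$ has a pole by (19), and so does $F_0(\mathsf D)H$. This is a contradiction. ∎

### 4.2. Hahn ensembles and lozenge tilings

Let $R=a+b-1$ and $S=a+c-1$. Lozenge tilings of the hexagon with sides $a,b,c$ correspond to families of $a$ disjoint paths in the box $\{0,\dots,R\}\times\{0,\dots,S\}$. The paths have steps $(1,0)$ and $(0,-1)$, and join $(i,c+i)$ to $(b+i,i)$ for $0\le i<a$. Let $\mathcal H$ be the set of unvisited sites $(x,y)$ of the box with $-b\le y-x\le c$. These $bc$ sites are the positions of the lozenges of one type. If $a=0$ then $\mathcal H$ is the whole box, and if $b=0$ it is empty.

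We choose the tiling uniformly and use the following result of Johansson [15, Section 4.1]. Suppose that a diagonal $y-x=\text{const}$ of the box has $K+1$ sites, labelled by $\min(x,y)\in\{0,\dots,K\}$. Then the points of $\mathcal H$ on it form a Hahn ensemble with
$$N=\max(K+1-a,0),\qquad \alpha=|y-x|,\qquad \beta=|(S-y)-(R-x)|.\tag{22}$$

**Theorem 5.** *Fix integers $0\le R\le S$ and $0<t<1$. Let $b$ have the law (8) with $(K,\sigma)$ replaced by $(R,S-R)$. Put $a=R+1-b$ and $c=S+1-a$, and tile the resulting hexagon uniformly. Then, for every site of the box,*
$$\mathbb P\big((x,y)\in\mathcal H\big)=(R+1)(S+1)\int_0^1\!\!\int_0^1\binom Rxu^x(1-u)^{R-x}\binom Syv^y(1-v)^{S-y}\,\eta_t(u,v)\,du\,dv.\tag{23}$$
*For all $j,k\in\mathbb N$,*
$$\mathbb E\sum_{(x,y)\in\mathcal H}x^{\underline j}\,y^{\underline k}=(R+1)^{\underline{j+1}}(S+1)^{\underline{k+1}}\int_0^1\!\!\int_0^1u^jv^k\eta_t(u,v)\,du\,dv,\tag{24}$$
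*and the last integral equals*
$$\frac1{(j+1)(k+1)}-\frac{j!\,k!}{(j+k+1)!}\;t\;{}_2F_1(-j,-k;2;t).\tag{25}$$

*Proof.* Let $K,\alpha,\beta,\psi_l$ belong to the diagonal through $(x,y)$, and put $x_0=\min(x,y)$. Then $K\le R$ and
$$\{x_0,x_0+\alpha\}=\{x,y\},\qquad \{K-x_0,K-x_0+\beta\}=\{R-x,S-y\}.$$
In particular $2K+\sigma=R+S$. By (22),
$$\mathbb P\big((x,y)\in\mathcal H\big)=\sum_{l=0}^K\mathbb P(b>l+R-K)\,\psi_l(x_0)^2.$$
Apply (11) with parameters $(R,S-R)$ and index $l+R-K$. The integral of this probability against $rt^{r-1}$ is
$$\frac1{(R+2)_r(S+2)_r}\sum_{l=0}^K(K+1-l)_r(K+l+\sigma+2)_r\,\psi_l(x_0)^2.$$

The sum is the diagonal entry of (13) at $x_0$. The modulus in (13) is symmetric in $y_1,y_2$ and in $y_3,y_4$, so we may order the four shapes as $x+1$, $y+1$, $R-x+1$, $S-y+1$. Change variables as in the proof of Theorem 3. The two sums now have shapes $R+2$ and $S+2$, and their moments cancel the denominator. What remains is the mean of $\Xi^r$, with $\phi$ uniform and $u,v$ independent with laws $\mathrm{Beta}(x+1,R-x+1)$ and $\mathrm{Beta}(y+1,S-y+1)$.

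By (9), the two sides of (23) have the same moments in $t$, and so coincide. Formula (24) follows from the factorial moments of the binomial law.

For (25), observe that $\eta_t(u,v)=\varrho_{v,1-t}(u)$ when $\varepsilon=-1$. Theorem 2 and (18) give
$$\int_0^1u^j\eta_t(u,v)\,du=\int_t^1\sum_{n=0}^j\binom jn^2(vz)^n\big((1-v)(1-z)\big)^{j-n}\,dz.$$
Multiply by $v^k$ and integrate in $v$. By Pfaff's transformation, the integrand in $z$ becomes
$$\frac{j!\,k!}{(j+k+1)!}\sum_{n=0}^j\binom jn\binom{k+n}nz^n(1-z)^{j-n}=\frac{j!\,k!}{(j+k+1)!}\,{}_2F_1(-j,-k;1;z).$$
A primitive of this ${}_2F_1$ is $z\,{}_2F_1(-j,-k;2;z)$. Its value at $z=1$ is $(j+k+1)!/((j+1)!(k+1)!)$, which gives (25). ∎

For $j\le k$, Pfaff's transformation also gives
$${}_2F_1(-j,-k;2;t)=\frac{(1-t)^j}{j+1}P_j^{(1,k-j)}\!\left(\frac{1+t}{1-t}\right).$$
At $j=k$ this is the Jacobi polynomial found in [5] for the Charlier ensemble.

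### 4.3. Removing the randomisation

Since the identities above hold for every value of the randomisation parameter, they can be inverted.

**Corollary 3.** *For a uniform tiling of the hexagon with fixed sides $a,b,c\ge1$, and integers $0\le j<a+b$ and $0\le k<a+c$,*
$$\frac{\mathbb E\sum_{(x,y)\in\mathcal H}x^{\underline j}\,y^{\underline k}}{(a+b)^{\underline{j+1}}(a+c)^{\underline{k+1}}}=\frac1{(j+1)(k+1)}-\frac{j!\,k!}{(j+k+1)!}\,\frac{a(a+b+c)}{(a+b)(a+c)}\;{}_4F_3\!\left(\begin{matrix}-j,\,-k,\,1-a,\,1-a-b-c\\2,\,1-a-b,\,1-a-c\end{matrix};1\right).$$
*The remaining factorial moments vanish.*

*Proof.* By symmetry assume $b\le c$. Fix $R,S$, and regard both sides as functions of $b\in\{0,\dots,R+1\}$. Under the law of Theorem 5, (12) reads
$$\mathbb E\,\frac{a^{\underline i}\,(a+b+c)^{\underline i}}{(R+1)^{\underline i}\,(S+1)^{\underline i}}=t^i,\qquad 0\le i\le R+1.$$
Thus the right side has mean (25) for every $t$, and so does the left side by (24). The same identity shows that the $R+2$ polynomials $t\mapsto\pi_t(b)$ span a space containing $1,t,\dots,t^{R+1}$. They are therefore linearly independent, and the two sides agree for each $b$. The last assertion holds because $x\le R$ and $y\le S$. ∎

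For $a=b=c=n$ this gives $\mathbb E\sum_{\mathcal H}(x+y-2n+1)^2=(7n^4-n^2)/6$, in agreement with [9].

**Corollary 4.** *In cases (b) and (c), let $k,N-1\in\mathcal X$ and put $T_k(x)={}_3F_2(-k,k+1,-x;1,1/\varepsilon;1)$. Then*
$$\sum_xT_k(x)\rho_N(x)=P_k(1+2\varepsilon\theta)\;{}_3F_2\!\left(\begin{matrix}-k,\,k+1,\,1-N\\2,\,1/\varepsilon\end{matrix};1\right).$$

*Proof.* By (1), the mean of $T_k$ under $\mu_y$ is ${}_2F_1(-k,k+1;1;-\varepsilon y)=P_k(1+2\varepsilon y)$. With $x_1=1+2\varepsilon\theta$ and $x_2=1+2\varepsilon u$, we have
$$1+2\varepsilon Y_\theta(u,\phi)=x_1x_2\pm\sqrt{(x_1^2-1)(x_2^2-1)}\cos\phi.$$
By Legendre's product formula, the average over $\phi$ of $P_k$ at this argument is $P_k(x_1)P_k(x_2)$.

Now let $N-1$ have law $\mu_\tau$. By (5), the left side has mean $P_k(x_1)\,{}_2F_1(-k,k+1;2;-\varepsilon\tau)$. By (1), so does the right side. Multiply by $\mathsf e(s_\tau^2)$ and compare coefficients of powers of $s_\tau^2$. ∎

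The last factor in Corollary 4 is a polynomial of degree $N-1$ in $k(k+1)$. It is a continuous dual Hahn polynomial in case (b) and a dual Hahn polynomial in case (c), in parallel with the Laguerre moments in [7]. In case (c) the corollary is a summed form of Meckler's formula [20]. Related expansions for Meixner polynomials appear in [12].

## 5. Equilibrium measures

### 5.1. Charlier, Meixner and Krawtchouk ensembles

Let $\xi$ have the arcsine law on $(-1,1)$, independently of $U$.

**Theorem 6** (Ledoux [19]). *As $N\to\infty$, the law of $x/N$ under $\rho_N$ converges weakly to that of $A_1+A_2+2\sqrt{A_1A_2}\,\xi$, where:*

- *$(A_1,A_2)=(U,h)$ for the Charlier ensemble with $\theta\sim hN$;*
- *$(A_1,A_2)=\big(\frac U{1-q},\frac{q(h+U)}{1-q}\big)$ for the Meixner ensemble with $q$ fixed and $\gamma\sim hN$;*
- *$(A_1,A_2)=\big((1-p)U,\,p(h-U)\big)$ for the Krawtchouk ensemble with $p$ fixed, $K\sim hN$ and $h>1$.*

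The variable $Y_\theta(\tau U,\Phi)/\tau$ has exactly this form, with
$$\xi=-\cos\Phi,\qquad A_1=(1+\varepsilon\theta)U,\qquad A_2=\frac\theta\tau(1+\varepsilon\tau U).$$
In the three cases, $h=\theta/\tau$, $\gamma/\tau$ and $K/\tau$ respectively. Theorem 4 therefore answers the question in [5].

**Corollary 5.** *In cases (a)–(c), for all $\theta,\tau\in I$, the randomised factorial moment $M(k;\tau)$ equals $\kappa_k\tau^k$ times the $k$th moment of the equilibrium measure with this value of $h$. That moment is the hypergeometric series (16) divided by $\tau^k$.*

### 5.2. Hahn ensemble

The limiting lozenge density is due to Cohn, Larsen and Propp [6], and the bulk limit of the Hahn kernel is also known [2, 11]. We rederive these limits from the exact formulae in order to identify $\eta_t$.

**Corollary 6.** *(i) Let $K\to\infty$ with $N/K\to n_*\in(0,1)$, $x/K\to u\in(0,1)$, $\alpha/K\to\alpha_*<\infty$ and $\beta/K\to\beta_*<\infty$. Put*
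$$\sigma_*=\alpha_*+\beta_*,\qquad v=\frac{u+\alpha_*}{1+\sigma_*},\qquad t_*=\frac{(1-n_*)(1+n_*+\sigma_*)}{1+\sigma_*}.$$
*Then $\mathcal K_N(x,x+j)\to\mathsf S(\eta_{t_*}(u,v),j)$ for each fixed integer $j$.*

*(ii) Let $a,b,c\to\infty$ with positive finite limiting ratios, and let $(x/R,y/S)\to(u,v)\in(0,1)^2$. Then $\mathbb P((x,y)\in\mathcal H)\to\eta_{t_*}(u,v)$, where $t_*=\lim\frac{a(a+b+c)}{(a+b)(a+c)}$.*

*Proof.* (i) Put $h(t)=\sum_{n>N}\pi_t(n)$. By (11), $\int_0^1rt^{r-1}h(t)\,dt\to t_*^r$ for $r=1,2$. Since $0\le h\le1$,
$$\int_0^1|t-t_*|\,\big|h(t)-\mathbf 1_{t<t_*}\big|\,dt=\int_0^1(t-t_*)\big(h(t)-\mathbf 1_{t<t_*}\big)\,dt\to0.$$
Let $q_n$ be the quadratic form of $\mathcal K_n$ at a fixed, finitely supported unit vector translated by $x$. It is nondecreasing in $n$ and lies in $[0,1]$, so
$$\sum_n\pi_t(n)q_n-h(t)\le q_N\le\sum_n\pi_t(n)q_n+1-h(t).\tag{26}$$

The function $\sqrt{f_xf_{x+j}}$ is a constant multiple of $f_{x+j/2}$, and the constant tends to $1$ by Stirling's formula. These densities concentrate at $(u,v)$. By Theorem 3, the sum in (26) therefore tends to the corresponding quadratic form of $\mathsf S(\eta_t(u,v),\cdot)$, which is continuous in $t$.

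Average the lower bound in (26) over $(t_*,t_*+\delta)$ and the upper bound over $(t_*-\delta,t_*)$. Let $K\to\infty$, and then $\delta\to0$. This gives convergence of $q_N$, and polarisation gives (i).

(ii) Assume $b\le c$ by symmetry. For fixed $R,S$, the probability $q_b=\mathbb P((x,y)\in\mathcal H)$ is nondecreasing in $b$ by (22). Repeat the argument with $(K,\sigma,N)=(R,S-R,b)$, using (23) in place of (10). ∎
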